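\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,{\rm d}}

\title{\bf Closed-form estimators with uniformly near-maximal likelihood for semialgebraic and gamma-type exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential families with semialgebraic parameter set and base density, whose sufficient statistics are semialgebraic functions or logarithms of such functions. The coefficient of each logarithm must be freely rescalable, with Fisher information bounded by a constant times that of a gamma shape. We prove that, for every $\varepsilon>0$, a single closed-form function of the sufficient statistics has average log-likelihood within $\varepsilon$ of the supremum, for every sample size and every sample with bounded likelihood. A closed form may use arithmetic, real roots of polynomials, $\exp$, $\log$ and finitely many cases. The result covers the gamma, Dirichlet, Wishart, generalized inverse Gaussian, Fisher--Bingham and polynomial exponential families. The proof gives existence, with no bound on the length of the formula. We also exhibit an exponential family with closed-form statistic and base density for which the conclusion fails.
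\end{abstract}

\noindent{\small{\bfseries Keywords.} Exponential family $\cdot$ Maximum likelihood method $\cdot$ Closed-form estimator $\cdot$ Semialgebraic function.}\\
{\small{\bfseries Mathematics Subject Classification (2020).} MSC 62F10 $\cdot$ MSC 62F12 $\cdot$ MSC 14P10 $\cdot$ MSC 03C64.}

\section{Introduction}

Likelihood equations can seldom be solved explicitly, and iterative methods are least reliable when the solution lies near the boundary of the parameter space. This is a main reason for seeking closed-form substitutes for the maximum likelihood (ML) estimator. Such substitutes are usually justified by asymptotics at a fixed parameter, which say nothing about the samples that cause the difficulty. It is therefore natural to ask whether one formula can be almost as good as the ML estimator on all samples.

The purpose of this work is to answer this question for families with probability density function
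\begin{align}\label{pdf}
f(x;\theta)={h(x)\over Z(\theta)}\exp\Big\{\eta\cdot S(x)+\sum_{j=1}^m\mu_j\log a_j(x)\Big\},
\quad x\in\R^d,\quad \theta=(\eta,\mu)\in\Theta\subset\R^{k+m}.
\end{align}
A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We assume the following.
\begin{itemize}
\item[(A1)] The set $\Theta$ and the functions $S:\R^d\to\R^k$ and $a_j:\R^d\to(0,\infty)$ are semialgebraic. Moreover, $h=b\exp(S_0)$ with $b\geqslant0$ and $S_0$ semialgebraic, and $0<Z<\infty$ on $\Theta$.
\item[(A2)] There is $C\geqslant1$ with the following property. If $\theta\in\Theta$ and $\mu_j\ne0$, then $\theta$ remains in $\Theta$ when $\mu_j$ alone is multiplied by a positive number, and
\[
\Var_\theta[\log a_j(X)]\leqslant C\left({1\over|\mu_j|}+{1\over\mu_j^2}\right).
\]
\end{itemize}
Condition (A2) is empty when $m=0$. Its right-hand side is of the order of the trigamma function $\psi^{(1)}(|\mu_j|)$, which is the Fisher information for a gamma shape. Table~\ref{table} lists some families that satisfy both conditions.

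\begin{table}[htb]
\caption{Some families of the form \eqref{pdf} satisfying (A1) and (A2).}\label{table}
\vspace*{0.15cm}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{llllll}
\hline
Distribution & Support & $S(x)$ & $a_j(x)$ & $h(x)$ & Parameters\\
\hline
Gamma & $(0,\infty)$ & $x$ & $x$ & $1/x$ & $\eta<0$, $\mu>0$\\
Truncated gamma & bounded interval & $x$ & $x$ & $1/x$ & $\eta\in\R$, $\mu>0$\\
Weighted Lindley & $(0,\infty)$ & $x$ & $x$ & $(1+x)/x$ & $\eta<0$, $\mu>0$\\
Modified half-normal & $(0,\infty)$ & $(x,x^2)$ & $x$ & $1/x$ & $\eta_2<0$, $\mu>0$\\
Generalized inverse Gaussian & $(0,\infty)$ & $(x,1/x)$ & $x$ & $1/x$ & $\eta_1,\eta_2<0$, $\mu\in\R$\\
Beta, Dirichlet & simplex & none & $x_j$ & $1/\prod_jx_j$ & $\mu_j>0$\\
Wishart & matrices $x\succ0$ & $x$ & $\det x$ & $1/\det x$ & $\eta\prec0$, $\mu>0$\\
Fisher--Bingham & sphere & $(x,xx^\top)$ & none & $1$ & all $\eta$\\
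Matrix Fisher & Stiefel manifold & $x$ & none & $1$ & all $\eta$\\
Truncated normal & semialgebraic set & $(x,xx^\top)$ & none & $1$ & $Z(\eta)<\infty$\\
Polynomial exponential & $\R^d$ & monomials & none & $1$ & $Z(\eta)<\infty$\\
Log-linear & finite set & arbitrary & none & $1$ & all $\eta$\\
\hline
\end{tabular}}
\end{table}

A sample $X_1,\ldots,X_n$ enters the likelihood through $t=(s,\tau)$, where $s$ is the arithmetic mean of the $S(X_i)$ and $\tau_j$ is the geometric mean of the $a_j(X_i)$. Up to a term free of $\theta$, the average log-likelihood is
\[
\ell(t,\theta)=\eta\cdot s+\sum_{j=1}^m\mu_j\log\tau_j-\log Z(\theta),\qquad\theta\in\Theta.
\]
We put $\ell(t,\theta)=-\infty$ outside $\Theta$. Let $D$ be the set of $t\in\R^k\times(0,\infty)^m$ for which $\ell^*(t)=\sup_\theta\ell(t,\theta)$ is finite. The \emph{loss} of $\theta$ at $t\in D$ is
\[
\Delta(t,\theta)=\ell^*(t)-\ell(t,\theta).
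\]
When the ML estimate $\widehat\theta$ is interior to $\Theta$, the loss equals the Kullback--Leibler divergence ${\rm KL}(\Prob_{\widehat\theta}\,\|\,\Prob_\theta)$.

We say that a function has \emph{closed form} if it is a finite composition of semialgebraic functions, $\exp$ and $\log$, with $\log$ set to zero on $(-\infty,0]$. Thus real constants, arithmetic, real roots of polynomials of fixed degree and finitely many case distinctions are allowed. Special functions, integrals, limits and roots of transcendental equations are not. A set has closed form if its indicator does.

Our main result, Theorem~\ref{main}, states that under (A1) and (A2), for every $\varepsilon>0$, there is a closed-form map $e$ such that
\begin{align}\label{goal}
\Delta(t,e(t))\leqslant\varepsilon\quad\text{for all } t\in D.
\end{align}
The formula does not depend on $n$, and the data need not come from the model. On a compact subset of the interior of $D$, a finite table of values would suffice. The content of \eqref{goal} is that one finite formula handles every way in which the data can degenerate. Some restriction on the family is needed: Proposition~\ref{counter} gives a family with closed-form $S$ and $h$ in which every closed-form estimator has unbounded loss.

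Closed-form estimators have been obtained in several ways. \cite{YC} derived them for the gamma distribution from the likelihood equations of a larger model. \cite{VNS}, whose work is our starting point, extended this to variables $Y$ such that $T_1(Y)$ is gamma distributed for a known generator $T_1$. For power generators they also proved the samplewise inequality $\widehat\mu<2\widehat\mu_{\rm MLE}$, which suggested the present question. That inequality is one-sided, and the loss of their estimator is unbounded (Section~\ref{sec:gamma}). Score matching \citep{Hyv,FL}, Stein's method of moments \citep{Ebner} and efficient corrections of simple estimators \citep{CLK} have been studied through their large sample behaviour. Uniform approximations and bounds are known when a single scalar equation remains to be solved, as for the gamma \citep{GD}, Watson \citep{SK} and von Mises--Fisher \citep{HG} distributions. Recently, \cite{TZ} gave a general framework based on truncated expansions, which controls the error along parameter sequences approaching a specified limit. We know of no earlier result of the type \eqref{goal} for a general class of multi-parameter families.

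The proof shows that near-optimal parameters are insensitive to infinitesimal errors in the logarithm, and that any optimization problem with this property has closed-form approximate solutions. The second step adapts the embedding method of \cite{Res} and \cite{DMM94} to maps that preserve the logarithm only approximately; see \cite{Kuh} for the valuation theory of logarithms. For integrals we follow the method of \cite{CLR} and \cite{CM}, keeping all terms positive.

Section~\ref{sec:family} collects properties of the family \eqref{pdf}. The main theorem is proved in Section~\ref{sec:new}, and Section~\ref{sec:large} combines it with consistency. Section~\ref{sec:ill} treats the gamma case and the counterexample. Two technical lemmas are proved in the Appendix.

\section{The exponential family and its basic properties}\label{sec:family}

\subsection{Normalizing integrals}

Let $\mathcal P$ be the class of finite sums of functions $\beta(z)\prod_i\log\alpha_i(z)$, where $\beta$ and the finitely many $\alpha_i$ are semialgebraic, $0\leqslant\beta\leqslant\infty$ and $2\leqslant\alpha_i<\infty$. We use the convention $0\cdot\infty=0$. Let $\mathcal Q$ be the class of finite sums of functions $\exp(\gamma(z))P(z)$, with $\gamma$ semialgebraic and $P\in\mathcal P$.

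We write $F\in\overline{\mathcal P}$ if, for each $\varepsilon>0$, some $G\in\mathcal P$ satisfies ${\rm e}^{-\varepsilon}G\leqslant F\leqslant{\rm e}^{\varepsilon}G$ everywhere. The class $\overline{\mathcal Q}$ is defined likewise.

\begin{proposition}\label{laplace}
If $\phi(z,x)$ and $b(z,x)\geqslant0$ are semialgebraic, then
\begin{align}\label{integral}
I(z)=\int_{\R^d}\exp\{\phi(z,x)\}\,b(z,x)\dd x
\end{align}
belongs to $\overline{\mathcal Q}$. In particular, $\{z:I(z)<\infty\}$ is semialgebraic.
\end{proposition}
\begin{proof}
By Tonelli's theorem,
\[
I(z)=\int_\R{\rm e}^yV(z,y)\dd y,\qquad V(z,y)=\int_{\R^d}b(z,x)\mathbf 1\{\phi(z,x)>y\}\dd x.
\]
Integration preserves relative error bounds between nonnegative functions. Hence $d$ applications of Lemma~\ref{onevar} in the Appendix give $V\in\overline{\mathcal P}$, and one more gives $I\in\overline{\mathcal Q}$. A member of $\mathcal Q$ is infinite exactly where one of its factors $\beta$ is infinite.
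\end{proof}

\subsection{Concentration}

For $\mu\in\R$ and $u\in\R$, put
\[
\kappa(\mu)=\min\{|\mu|,|\mu|^{1/2}\},\qquad \rho(\mu,u)=|\mu|\min\{|u|,u^2\}.
\]
With $\kappa=\kappa(\mu)$, these functions satisfy
\begin{align}\label{rho}
\rho(\mu,u)\leqslant\max\{\kappa|u|,\kappa^2u^2\},\qquad \rho(\mu,u/2)\geqslant\rho(\mu,u)/4.
\end{align}

\begin{proposition}\label{conc}
Assume (A1) and (A2). Let $\theta\in\Theta$ with $\mu_j\neq0$, and write $\kappa_j=\kappa(\mu_j)$ and $\nu_j(\theta)=\E_\theta[\log a_j(X)]$. Then
\begin{itemize}
\item[(a)] $\Var_\theta[\log a_j(X)]\leqslant2C/\kappa_j^2$;
\item[(b)] $\Prob_\theta(|\log a_j(X)-\nu_j(\theta)|\geqslant r)\leqslant2\exp\{C-\rho(\mu_j,r)/(16C)\}$ for $r>0$;
\item[(c)] $\kappa_j|\log\tau_j-\nu_j(\theta)|\leqslant2\Delta(t,\theta)+2C$ for $t\in D$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) is immediate from (A2). Let
\[
\Lambda(v)=\log\E_\theta\exp\{v[\log a_j(X)-\nu_j(\theta)]\}.
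\]
This function and its derivative vanish at zero. Its second derivative at $v$ is the variance in (A2), with $\mu_j$ replaced by $\mu_j+v$. For $|v|\leqslant|\mu_j|/2$ that variance is at most $8C/\kappa_j^2$, so
\[
\Lambda(v)\leqslant4Cv^2/\kappa_j^2,\qquad |v|\leqslant|\mu_j|/2.
\]
By Markov's inequality, the probability in (b) is at most $2\exp(4Cv^2/\kappa_j^2-vr)$ for $0\leqslant v\leqslant|\mu_j|/2$. Part (b) follows on taking $v=|\mu_j|/2$ if $|\mu_j|<1$, and $v=|\mu_j|\min\{r,1\}/(8C)$ otherwise.

Replacing $\mu_j$ by $\mu_j+v$ changes $\ell(t,\theta)$ by $v[\log\tau_j-\nu_j(\theta)]-\Lambda(v)$. This change is at most $\Delta(t,\theta)$. The choices $v=\pm\kappa_j/2$ give (c).
\end{proof}

\subsection{Special cases}

We now verify the entries of Table~\ref{table}. Up to a null set, a semialgebraic manifold is a finite disjoint union of smooth semialgebraic graphs, each with a semialgebraic area element. Their domains can be moved semialgebraically to disjoint subsets of $\R^d$. A point mass can be represented by a unit cube on which the statistics are constant. Together with Proposition~\ref{laplace}, this gives (A1) in every row.

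For (A2), recall that $\psi^{(1)}(\mu)\leqslant1/\mu+1/\mu^2$ for $\mu>0$. The relevant variance is $\psi^{(1)}(\mu_j)-\psi^{(1)}(\sum_i\mu_i)$ for the Dirichlet distribution. It is $\sum_{i=0}^{p-1}\psi^{(1)}(\mu+i/2)\leqslant p\,\psi^{(1)}(\mu)$ for the $p\times p$ Wishart distribution.

In the first five rows the density is proportional to $x^{\mu-1}g(x)$, with $g$ integrable and log-concave on $(0,\infty)$. For such $g$, the function
\[
\mu\longmapsto{1\over\Gamma(\mu)}\int_0^\infty x^{\mu-1}g(x)\dd x
\]
is log-concave on $(0,\infty)$ \citep{KPB,Borell}. Differentiating its logarithm twice gives $\Var[\log X]\leqslant\psi^{(1)}(\mu)$. For the generalized inverse Gaussian distribution with $\mu<0$, apply this to $1/X$.

\begin{remark}
A known one-to-one transformation of the observations does not change $\Delta$. Hence the first row of Table~\ref{table} covers the family of \cite{VNS} for every generator, with $X=T_1(Y)$ and $\eta=-\mu\sigma$.
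\end{remark}

\section{The new estimators}\label{sec:new}

We work in an elementary extension $M$ of $\R$, in the language containing all real functions and relations. Thus every real set and function, including $D$, $Z$ and $\ell$, extends to $M$ with the same first-order properties. We keep the same symbol for the extension. We take $M$ to be \emph{saturated}, meaning that every finitely satisfiable family of first-order conditions with at most continuum many parameters has a solution. Every structure has a saturated elementary extension.

An element of $M$ is \emph{limited} if its absolute value is bounded by a real number, and \emph{unlimited} otherwise. The symbol $o(a)$ denotes an infinitesimal multiple of $a$. We write $a\approx b$ if $a-b=o(1)$, and $a\sim b$ if $a/b\approx1$.

Let $K$ be a real closed field of cardinality continuum with $\R\subset K\subset M$. An ordered field embedding $\Phi:K\to M$ that fixes $\R$ is called \emph{admissible} if
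\begin{align}\label{admissible}
\text{for each positive $a\in K$ there is $b\in K$ with}\quad b\approx\log a\quad\text{and}\quad\Phi(b)\approx\log\Phi(a).
\end{align}
Such a map preserves infinitesimals. Hence $\Phi(a)\approx a$ for limited $a$, and the second relation in \eqref{admissible} holds for every $b\in K$ satisfying the first. The inverse of an admissible map is admissible.

By Lemma~\ref{extension} in the Appendix, applied to $\Phi$ and to $\Phi^{-1}$, any finitely many elements can be added to the domain or to the range of an admissible map. We do this without comment. In this section a prime denotes the image under $\Phi$, so that $a'=\Phi(a)$.

\begin{lemma}\label{transfer}
Let $\Phi$ be admissible.
\begin{itemize}
\item[(a)] $\Phi$ commutes with semialgebraic functions and preserves membership in semialgebraic sets.
\item[(b)] If $y>0$ and $u=\log y$, then $\log y'-u'=o(\min\{|u'|,|u'|^2\})$.
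\item[(c)] If $I$ is as in \eqref{integral} and $I(z)<\infty$, then $I(z')=(1+o(1))\,\Phi(I(z))$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Tarski's quantifier elimination for real closed fields.

In (b), the difference is infinitesimal by \eqref{admissible}, which suffices unless $u$ is infinitesimal. In that case
\[
u=(y-1)-(1/2+o(1))(y-1)^2.
\]
Applying $\Phi$ shows that $u'$ has this expansion with $y'$ in place of $y$. So does $\log y'$. Their difference is therefore $o((y'-1)^2)=o(|u'|^2)$.

For (c), condition \eqref{admissible} gives $\Phi(\exp\gamma)\sim\exp\gamma'$ for all $\gamma$, and $\Phi(\log\alpha)\sim\log\alpha'$ for $\alpha\geqslant2$. Sums and products of nonnegative terms preserve infinitesimal relative errors. Together with (a), this proves the assertion for members of $\mathcal Q$. By Proposition~\ref{laplace}, $I$ is within a factor ${\rm e}^{\varepsilon}$ of such a function for every real $\varepsilon>0$. These inequalities are preserved by $\Phi$, and (c) follows.
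\end{proof}

The next result is a general criterion for closed-form approximate optimization. It requires neither concavity nor continuity.

\begin{proposition}\label{criterion}
Let $D$ be any subset of a Euclidean space, and let $\ell:D\times\R^q\to[-\infty,\infty)$. Suppose that $\ell^*(t)=\sup_\theta\ell(t,\theta)$ is finite on $D$, and put $\Delta=\ell^*-\ell$. Assume that, for every saturated $M$ and every admissible $\Phi$,
\begin{align}\label{T}
t,t'\in D\ \text{ and }\ \Delta(t,\theta)\text{ limited}
\quad\Longrightarrow\quad
\ell(t',\theta')\geqslant\Phi(\ell(t,\theta))+o(1).
\end{align}
Then, for every real $\varepsilon>0$, the following hold.
\begin{itemize}
\item[(a)] There is a closed-form set $E$ such that, for all $t\in D$ and all $\theta$,
\begin{align}\label{test}
\Delta(t,\theta)\leqslant\varepsilon/2\quad\Longrightarrow\quad(t,\theta)\in E\quad\Longrightarrow\quad\Delta(t,\theta)\leqslant\varepsilon.
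\end{align}
\item[(b)] There is a closed-form map $e$ with $\Delta(t,e(t))\leqslant\varepsilon$ for all $t\in D$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $t,t'\in D$. Choosing $\theta$ with infinitesimal loss in \eqref{T} gives $\ell^*(t')\geqslant\Phi(\ell^*(t))+o(1)$. The same argument for $\Phi^{-1}$ gives the reverse inequality. Hence $\ell^*(t')\approx\Phi(\ell^*(t))$, and \eqref{T} yields
\begin{align}\label{losstransfer}
\Delta(t',\theta')\leqslant\Delta(t,\theta)+o(1)\quad\text{whenever $\Delta(t,\theta)$ is limited.}
\end{align}
For a tuple $w$ from $M$, let $F_w$ be the set of values at $w$ of all closed-form functions. It is a real closed field of cardinality continuum. It contains $\R$ and the coordinates of $w$, and it is closed under $\exp$ and $\log$.

(a) Let $A$ and $B$ be the subsets of $D\times\R^q$ on which $\Delta\leqslant\varepsilon/2$ and $\Delta>\varepsilon$, respectively. Suppose that, in $M$, points $w\in A$ and $\bar w\in B$ belong to exactly the same closed-form sets. Then $g(w)\mapsto g(\bar w)$, for $g$ of closed form, is a well-defined ordered field embedding of $F_w$. It fixes $\R$ and commutes with $\log$, so it is admissible. This contradicts \eqref{losstransfer}.

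By saturation, there are therefore finitely many closed-form sets such that each real point of $A$ is separated from each real point of $B$ by one of them. In the finite Boolean algebra that they generate, let $E$ be the union of the atoms that meet $A$. Then $E$ satisfies \eqref{test}.

(b) We claim that there are closed-form maps $e_1,\ldots,e_r$ with
\[
\min_i\Delta(t,e_i(t))\leqslant\varepsilon/2\quad\text{for all }t\in D.
\]
Suppose not. Then a saturated extension $M_0$ contains a point $t\in D$ such that $\Delta(t,\theta)>\varepsilon/2$ for all $\theta\in F_t^q$. Add a predicate for $F_t$, and let $(M,L)$ be a saturated elementary extension of the pair $(M_0,F_t)$. The field $L$ contains $F_t$, is real closed, is closed under $\exp$ and $\log$, and is saturated as an ordered set. Moreover,
\begin{align}\label{contra}
\Delta(t,\theta)>\varepsilon/2\quad\text{for all }\theta\in L^q.
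\end{align}
Choose $\theta\in M^q$ with infinitesimal loss at $t$. By Lemma~\ref{extension}, the identity map of $F_t$ has an admissible extension with values in $L$ whose domain contains the coordinates of $\theta$. Then $t'=t$ and $\theta'\in L^q$. After any further extension into $M$ that is needed to apply \eqref{losstransfer}, we find that $\Delta(t,\theta')$ is infinitesimal. This contradicts \eqref{contra} and proves the claim.

Finally, let $e(t)$ be the first $e_i(t)$ with $(t,e_i(t))\in E$, or $e_1(t)$ if there is none. This map has closed form, and \eqref{test} gives the required bound.
\end{proof}

\begin{theorem}\label{main}
Let the family \eqref{pdf} satisfy (A1) and (A2), and let $\varepsilon>0$. There is a closed-form map $e$, depending only on the family and on $\varepsilon$, such that
\[
e(t)\in\Theta\quad\text{and}\quad\ell(t,e(t))\geqslant\sup_{\theta\in\Theta}\ell(t,\theta)-\varepsilon
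\]
whenever the supremum is finite. There is also a closed-form set $E$ satisfying \eqref{test}.
\end{theorem}
\begin{proof}
By Proposition~\ref{criterion}, it suffices to verify \eqref{T}. Let $\Phi$ be admissible, let $t=(s,\tau)$ and $t'$ belong to $D$, and let $\Delta(t,\theta)$ be limited. Then $\theta\in\Theta$, and $\theta'\in\Theta$ by Lemma~\ref{transfer}(a). Indices with $\mu_j=0$ also have $\mu_j'=0$, and we omit them below. Write $\kappa_j=\kappa(\mu_j)$, so that $\kappa_j'=\kappa(\mu_j')$.

For a vector $c$ with positive entries and an ordinary positive integer $R$, define
\begin{align*}
W_R(\theta,c)&=\{x:\ \kappa(\mu_j)\,|\log(a_j(x)/c_j)|\leqslant R\ \text{ for all }j\},\\
J_R(\theta,c)&=\int_{W_R(\theta,c)}\exp\Big\{\eta\cdot S(x)+\sum_j\mu_j\log{a_j(x)\over c_j}\Big\}h(x)\dd x.
\end{align*}
The definition of $\ell$ gives
\begin{align}\label{identity}
\log J_R(\theta,c)=\eta\cdot s-\ell(t,\theta)-\sum_j\mu_j\log{c_j\over\tau_j}+\log\Prob_\theta(W_R(\theta,c)).
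\end{align}

\smallskip\noindent\emph{Step 1: comparison on a window.} We show that, for every $c$,
\begin{align}\label{local}
J_R(\theta',c')\leqslant(1+o(1))\,\Phi(J_{R+1}(\theta,c)).
\end{align}
For a scalar $\mu\neq0$, let $\chi(\mu)=\mathbf 1\{|\mu|\geqslant1\}$. For $y>0$ we have
\[
\mu\log y=\chi(\mu)\,\mu\,(y-1)+g(\mu,\kappa(\mu)\log y),
\]
where
\[
g(\mu,w)=
\begin{cases}
\sgn(\mu)\,w,&|\mu|<1,\\[1mm]
-\sgn(\mu)\,\dfrac{{\rm e}^{\lambda w}-1-\lambda w}{\lambda^2},\quad\lambda=|\mu|^{-1/2},&|\mu|\geqslant1.
\end{cases}
\]
In both cases $|\partial g/\partial w|\leqslant{\rm e}^{|w|}$. Also, $g(\mu',w)\approx g(\mu,w)$ for real $w$. Indeed, $\Phi$ preserves $\sgn(\mu)$ and $\chi(\mu)$, we have $\lambda'\approx\lambda$ in the second case, and the quotient extends continuously to $\lambda\in[0,1]$.

Fix an ordinary positive integer $N$, and put $y_{j,i}=\exp\{i/(N\kappa_j)\}$ for integers $|i|\leqslant N(R+1)$. For $\mathbf i=(i_j)$ with $-N(R+1)\leqslant i_j<N(R+1)$, let
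\begin{align*}
B_{\mathbf i}&=\{x:\ y_{j,i_j}\leqslant a_j(x)/c_j<y_{j,i_j+1}\ \text{ for all }j\},\\
I_{\mathbf i}&=\int_{B_{\mathbf i}}\exp\Big\{\eta\cdot S(x)+\sum_j\chi(\mu_j)\mu_j\Big({a_j(x)\over c_j}-1\Big)\Big\}h(x)\dd x.
\end{align*}
Define $\widetilde B_{\mathbf i}$ and $\widetilde I_{\mathbf i}$ by the same formulas with $\theta'$, $c'$ and $y_{j,i}'$. Regard the cut points $y_{j,i}$ as additional free parameters. Then $I_{\mathbf i}$ is an integral of the form \eqref{integral}.

The sets $B_{\mathbf i}$ are disjoint and contained in $W_{R+1}(\theta,c)$. Lemma~\ref{transfer}(b) gives $\kappa_j'\log y_{j,i}'\approx i/N$, so the sets $\widetilde B_{\mathbf i}$ cover $W_R(\theta',c')$. Let $\gamma_{\mathbf i}$ be the real number infinitely close to $\sum_jg(\mu_j,i_j/N)$, and put $\zeta=2m{\rm e}^{R+2}/N$. By the properties of $g$, the sum of the $g$-terms in the exponent is within $\zeta$ of $\gamma_{\mathbf i}$, both on $B_{\mathbf i}$ for $(\theta,c)$ and on $\widetilde B_{\mathbf i}$ for $(\theta',c')$. Therefore
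\[
J_{R+1}(\theta,c)\geqslant{\rm e}^{-\zeta}\sum_{\mathbf i}{\rm e}^{\gamma_{\mathbf i}}I_{\mathbf i},
\qquad
J_R(\theta',c')\leqslant{\rm e}^{\zeta}\sum_{\mathbf i}{\rm e}^{\gamma_{\mathbf i}}\widetilde I_{\mathbf i}.
\]
The first inequality shows that $I_{\mathbf i}<\infty$. Hence $\widetilde I_{\mathbf i}=(1+o(1))\Phi(I_{\mathbf i})$ by Lemma~\ref{transfer}(c). The sums are finite, so \eqref{local} holds with an extra factor ${\rm e}^{2\zeta}$. Since $N$ is arbitrary, \eqref{local} follows.

\smallskip\noindent\emph{Step 2: choice of the window.} Extending $\Phi^{-1}$ if necessary, choose $c$ so that $c_j'=\exp\nu_j(\theta')$. Take $R^2>2mC$. Proposition~\ref{conc}(a) and Chebyshev's inequality give
\[
\Prob_{\theta'}(W_R(\theta',c'))\geqslant1-2mC/R^2>0.
\]
By \eqref{local}, the probability $p=\Prob_\theta(W_{R+1}(\theta,c))$ is also positive. Put $u_j=\log(c_j/\tau_j)$ and $\varrho=\max_j\rho(\mu_j,u_j)$, with $\varrho=0$ if there are no indices. Taking logarithms in \eqref{local} and using \eqref{identity} on both sides, we obtain
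\begin{align*}
\Phi(\ell(t,\theta))-\ell(t',\theta')
\leqslant\sum_j\mu_j'\Big[\log{c_j'\over\tau_j'}-u_j'\Big]+\Phi(\log p)-\log\Big(1-{2mC\over R^2}\Big)+o(1).
\end{align*}
By Lemma~\ref{transfer}(b), the sum on the right is $o(\varrho')$. Since $R$ is arbitrary, \eqref{T} will follow once we show that
\begin{align}\label{last}
o(\varrho')+\Phi(\log p)\leqslant o(1).
\end{align}

If $\varrho$ is limited, \eqref{last} holds because $p\leqslant1$. Suppose that $\varrho$ is unlimited, and let $j$ attain the maximum. By \eqref{rho}, $\kappa_j|u_j|$ is unlimited. On the other hand, $\kappa_j|\log\tau_j-\nu_j(\theta)|$ is limited by Proposition~\ref{conc}(c). Consequently,
\[
|\log a_j(x)-\nu_j(\theta)|\geqslant|u_j|/2\quad\text{for all }x\in W_{R+1}(\theta,c).
\]
Proposition~\ref{conc}(b) and \eqref{rho} now give $\log p\leqslant\log2+C-\varrho/(64C)$. The left-hand side of \eqref{last} is then negative, which completes the proof.
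\end{proof}

\begin{remark}
The proof uses compactness. It gives no bound on the length of $e$ and no practical way to find it. We also do not claim that (A2) is necessary.
\end{remark}

\begin{remark}
When $m=0$, the set $\Theta$ may be any semialgebraic subset of the natural parameter space. The theorem therefore covers curved families, whose likelihood may have several local maxima, and it compares $e(t)$ with the global supremum.

For a fixed sample size the argument goes beyond exponential families. Suppose that $\Theta$ is semialgebraic and that the density is a ratio of two finite integrals \eqref{integral}, with $z$ consisting of the parameter and the observation. Finite mixtures of families with $m=0$ are of this type. Take $t$ to be the whole sample. Lemma~\ref{transfer}(c) gives \eqref{T} directly, so \eqref{goal} holds wherever the supremum is finite. In this case the formula depends on $n$.
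\end{remark}

\section{Large sample properties}\label{sec:large}

A fixed tolerance $\varepsilon$ does not by itself give consistency. However, the set $E$ lets us add the guarantee of Theorem~\ref{main} to any strongly consistent estimator without changing its asymptotic behaviour. Write $T=(S,\log a_1,\ldots,\log a_m)$, and let $t_n$ be the value of $t$ for the first $n$ observations.

\begin{theorem}\label{large}
Assume (A1) and (A2). Let $X_1,X_2,\ldots$ be independent with law $\Prob_{\theta_0}$, where $\theta_0$ is interior to $\Theta$ and the covariance matrix of $T(X)$ is nonsingular. Let $\check\theta_n$ be strongly consistent for $\theta_0$. With $e$ and $E$ as in Theorem~\ref{main}, define
\[
\widetilde\theta_n=
\begin{cases}
\check\theta_n,&\text{if }(t_n,\check\theta_n)\in E,\\
e(t_n),&\text{otherwise.}
\end{cases}
\]
Then $\Delta(t_n,\widetilde\theta_n)\leqslant\varepsilon$ on every sample with bounded likelihood. Furthermore, with probability one, $\widetilde\theta_n=\check\theta_n$ for all large $n$. If $\check\theta_n$ is a closed-form function of finitely many sample means, then so is $\widetilde\theta_n$.
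\end{theorem}
\begin{proof}
The first and last assertions follow from Theorem~\ref{main}. By the strong law of large numbers, the sample mean of $T$ converges almost surely to $\nabla\log Z(\theta_0)$. By the inverse function theorem, the likelihood equations eventually have a solution $\widehat\theta_n\to\theta_0$. It is a global maximizer, because $\log Z$ is convex on the natural parameter space. Hence, almost surely,
\[
\Delta(t_n,\check\theta_n)=\ell(t_n,\widehat\theta_n)-\ell(t_n,\check\theta_n)\longrightarrow0.
\]
By \eqref{test}, $(t_n,\check\theta_n)\in E$ for all large $n$.
\end{proof}

\begin{remark}
Weighted score matching \citep{Hyv,FL} often supplies $\check\theta_n$. Suppose that $h$ is positive and that $h$ and $T$ are smooth near a closed ball, on which the components of $T$ are affinely independent. Let $w$ be a semialgebraic $C^1$ function that is positive inside the ball and zero elsewhere. Integration by parts gives
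\[
\sum_l\E_\theta[w\,\nabla T_i\cdot\nabla T_l]\,\theta_l=-\E_\theta\left[{\operatorname{div}(wh\nabla T_i)\over h}\right],\qquad i=1,\ldots,k+m.
\]
The matrix of this system is positive definite, and all integrands are bounded. Replacing expectations by sample means thus gives a strongly consistent and asymptotically normal closed-form estimator. The estimator $\widetilde\theta_n$ keeps these properties and has loss at most $\varepsilon$ whenever the likelihood is bounded.
\end{remark}

\section{Illustrations}\label{sec:ill}

\subsection{Gamma distribution}\label{sec:gamma}

Use the parameters $\mu$ and $\sigma=-\eta/\mu$, and suppose that $H=\log(s/\tau)>0$. For every $\mu$ the optimal value of $\sigma$ is $1/s$. The profile log-likelihood is
\[
\mu\log\mu-\mu-\log\Gamma(\mu)-\mu H.
\]
We use the classical inequalities
\[
{1\over2\mu}<\log\mu-\psi^{(0)}(\mu)<{1\over\mu},\qquad
{1\over2\mu^2}<\psi^{(1)}(\mu)-{1\over\mu}<{1\over\mu^2}.
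\]
The first pair gives $1/2<H\widehat\mu_{\rm MLE}<1$. Integrating the second pair twice shows that the loss of $(\mu,1/s)$ satisfies
\begin{align}\label{gammaloss}
{r-1-\log r\over2}\leqslant\Delta\leqslant r-1-\log r,\qquad r={\mu\over\widehat\mu_{\rm MLE}}.
\end{align}
For example, $\mu=(\log2)/H$ has $\log2<r<2\log2$. Its loss is therefore below $0.06$ on every nonconstant sample.

The estimator of \cite{YC}, which is that of \cite{VNS} for $T_1(x)=x$, is given by
\[
{1\over\widehat\mu}={\sum_iX_i\log X_i\over\sum_iX_i}-{1\over n}\sum_i\log X_i.
\]
For the sample $(1,\ldots,1,n)$ of size $n$, we have $H\to\log2$ and $\widehat\mu\to0$ as $n\to\infty$. By \eqref{gammaloss}, its loss is unbounded. Theorem~\ref{large} removes this defect and keeps its limiting distribution.

\subsection{A family in which closed forms fail}

Let $G:(0,\infty)\to({\rm e},\infty)$ be the inverse of $x\mapsto(\log x)(\log\log x)$. Answering a question of Hardy, \cite{DMM97} proved that $G$ is not asymptotic at infinity to any composition of semialgebraic functions, $\exp$ and $\log$. We use their theorem to show that ``semialgebraic'' cannot be replaced by ``closed-form'' in (A1). In this subsection primes denote derivatives.

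\begin{proposition}\label{counter}
Consider the family $h(x)\exp\{\theta S(x)\}/Z(\theta)$, $\theta\in\R$, on $(-\infty,0)\cup({\rm e},\infty)$, where
\[
(S(x),h(x))=
\begin{cases}
\big(-x,\ \exp(-{\rm e}^{1-x})\big),&x<0,\\[1mm]
\big((\log x)(\log\log x),\ {\rm e}^{-x}(1+\log\log x)/x\big),&x>{\rm e}.
\end{cases}
\]
Already for $n=1$, every closed-form function of the observation has unbounded loss.
\end{proposition}
\begin{proof}
We have $G'=G/(1+\log\log G)$. It follows that $0\leqslant G''\leqslant G'$ and $G(t)\leqslant{\rm e}^{1+t}$. Also, as $t\to\infty$,
\[
G'(t)\to\infty,\qquad G''(t)\to\infty,\qquad {G'(t)\log t\over G(t)}\to1.
\]
The image of $h(x)\dd x$ under $S$ has density $\exp(-{\rm e}^{1+v})+\exp(-G(v))$ on $v>0$. This lies between $\exp(-G(v))$ and $2\exp(-G(v))$. For the observation $x=-t$, the log-likelihood is therefore within $\log2$ of $G(t)-\log Q(t,\theta)$, where
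\[
Q(t,\theta)=\int_0^\infty\exp\{\theta(v-t)-G(v)+G(t)\}\dd v.
\]

At $\theta=G'(t)$ the exponent is concave in $v$ and vanishes at $v=t$. For large $t$ it is at most $-(v-t)^2/2$ on $|v-t|\leqslant1$, and hence at most $-|v-t|/2$ elsewhere. So $Q(t,G'(t))$ is bounded above as $t\to\infty$.

Now fix $0<\delta<1$, and suppose that $|\theta/G'(t)-1|\geqslant3\delta$. On $|v-t|\leqslant\delta$ we have $|G'(v)/G'(t)-1|\leqslant2\delta$. On one half of this interval the exponent is therefore at least $\delta G'(t)|v-t|$. Hence $Q(t,\theta)\to\infty$, uniformly over such $\theta$.

An estimator $e(x)$ with bounded loss must thus satisfy $e(-t)/G'(t)\to1$. If $e$ had closed form, then $e(-t)\log t$ would be a closed-form function asymptotic to $G(t)$. This contradicts the theorem quoted above.
\end{proof}

\appendix
\section{Some technical results}

We use the semialgebraic case of the preparation theorem \citep{LR,DS,NV}. Let $f_1,\ldots,f_l$ be semialgebraic functions of $(z,y)\in\R^n\times\R$, and let $\varepsilon>0$. The theorem gives a finite semialgebraic partition such that, on each piece,
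\[
f_i(z,y)=f_{i0}(z)\,|y-c(z)|^{r_i}\,U_i(z,y),\qquad |U_i-1|<\varepsilon,\qquad y\neq c(z).
\]
Here the $r_i$ are rational, the functions $c$ and $f_{i0}$ are semialgebraic, and $c$ does not depend on $i$.

\begin{lemma}\label{onevar}
If $F(z,y)\in\mathcal P$, with $y$ scalar, then
\[
\int_\R F(z,y)\dd y\in\overline{\mathcal P}\qquad\text{and}\qquad\int_\R{\rm e}^yF(z,y)\dd y\in\overline{\mathcal Q}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $F=\beta\prod_i\log\alpha_i$. The set of $z$ for which $\beta(z,\cdot)=\infty$ on an interval is semialgebraic, and both integrals are infinite there. For other $z$, infinite values occur at only finitely many $y$. We may thus assume that $\beta$ is finite.

Apply the preparation theorem and then a semialgebraic cell decomposition. Ignoring sets with finite fibres, we reduce to cells
\[
y=c(z)\pm u,\qquad u_0(z)<u<u_1(z),\qquad0\leqslant u_0<u_1\leqslant\infty.
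\]
We arrange that on each cell either $u_1\leqslant1$ or $u_0\geqslant1$, and that each of the conditions $u_0=0$ and $u_1=\infty$ holds everywhere or nowhere. At the cost of an arbitrarily small relative error, we may assume that
\[
\beta=\beta_0(z)u^r,\qquad\alpha_i=\alpha_{i0}(z)u^{r_i}\geqslant2.
\]
Here we approximate $\alpha_i$ from above. A small relative error in $\alpha_i$ causes a small relative error in $\log\alpha_i$, because $\alpha_i\geqslant2$.

Consider the first integral. If $r_i>0$, then $u_0>0$ and
\[
\log\alpha_i=\log(\alpha_{i0}u_0^{r_i})+r_i\log(u/u_0).
\]
If $r_i<0$, then $u_1<\infty$ and
\[
\log\alpha_i=\log(\alpha_{i0}u_1^{r_i})+|r_i|\log(u_1/u).
\]
In both formulas the first logarithm has argument at least $2$, and the second term is nonnegative. Expanding the product, we are left with integrals
\[
\int_{u_0}^{u_1}u^r\log^p(u/u_0)\log^q(u_1/u)\dd u,
\]
multiplied by members of $\mathcal P$. If $u_0=0$, then $p=0$ and the integral is a constant times $u_1^{r+1}$. If $u_1=\infty$, then $q=0$ and it is a constant times $u_0^{r+1}$. These constants may be infinite.

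In the remaining case the integral is $u_0^{r+1}\varphi(u_1/u_0)$, where
\[
\varphi(w)=\int_1^wv^r\log^p(v)\log^q(w/v)\dd v.
\]
Up to positive constants, $\varphi(w)$ is asymptotic to $(w-1)^{p+q+1}$ as $w\downarrow1$. As $w\to\infty$, it is asymptotic to $w^{r+1}\log^pw$, $\log^{p+q+1}w$ or $\log^qw$, according as $r>-1$, $r=-1$ or $r<-1$. Hence, for some integer $l\geqslant0$,
\[
\varphi(w)=(1-1/w)^{p+q+1}\,w^{\max\{r+1,0\}}\,\log^l(2w)\,\varphi_0(1/w),
\]
with $\varphi_0$ continuous and positive on $[0,1]$. Approximating $\varphi_0$ uniformly by a polynomial proves the first assertion.

For the second integral, write ${\rm e}^y={\rm e}^{c(z)}{\rm e}^{\pm u}$. If $u_1\leqslant1$, approximate ${\rm e}^{\pm u}$ by a polynomial and apply the first assertion. Suppose that $u_0\geqslant1$, and put $g(u)=u^r\prod_i\log\alpha_i$. Its logarithmic derivative is at most $C_0/u$ in absolute value, where $C_0=|r|+\sum_i|r_i|/\log2$. Therefore
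\[
g(u)/g(v)\leqslant(1+|u-v|)^{C_0}
\]
on the closure of each fibre.

If the sign is positive and $u_1=\infty$, the integral is infinite wherever $\beta_0>0$. Otherwise, let $v$ be the endpoint at which ${\rm e}^{\pm u}$ is largest. For $N\geqslant1$, the contribution of $|u-v|>N$ is at most
\[
2^{C_0}{\rm e}\int_N^\infty(1+w)^{C_0}{\rm e}^{-w}\dd w
\]
times the contribution of $|u-v|\leqslant1$. This factor does not depend on $z$ and tends to zero as $N\to\infty$. On $|u-v|\leqslant N$, write ${\rm e}^{\pm u}={\rm e}^{\pm v}{\rm e}^{-|u-v|}$ and approximate the last factor by a polynomial. The first assertion then completes the proof.
\end{proof}

For the next lemma we use the notation of Section~\ref{sec:new}. Let $K$ be real closed with $\R\subset K\subset M$, and let $\Phi:K\to M$ be an ordered field embedding that fixes $\R$. Write $K\langle z\rangle$ for the real closure of $K(z)$ in $M$.

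Call $x\neq0$ \emph{new} if $x/a$ is unlimited or infinitesimal for every nonzero $a\in K$. If $x$ is not new, then $x\sim a$ for some $a\in K$, because $\R\subset K$. Say that $\bar z$ \emph{matches} $z\notin K$ if $\bar z-\Phi(c)$ and $z-c$ have the same sign for all $c\in K$. We use three standard facts.
\begin{itemize}
\item[(F1)] If $\bar z$ matches $z$, then $\Phi$ extends to $K\langle z\rangle$ with $z\mapsto\bar z$.
\item[(F2)] If no difference $z-c$ with $c\in K$ is new, then $K\langle z\rangle$ has no new element.
\item[(F3)] Let $x_i$ and $\bar x_i$ be positive. Suppose that every monomial $a\prod_ix_i^{q_i}$, with $0<a\in K$ and finitely many rational $q_i$ not all zero, is unlimited or infinitesimal, and that $\Phi(a)\prod_i\bar x_i^{q_i}$ is of the same kind. Then $\Phi$ extends to $K\langle x_0,x_1,\ldots\rangle$ with $x_i\mapsto\bar x_i$. Every positive element of this field is $\sim$ to a monomial, where now all $q_i$ may vanish.
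\end{itemize}
Facts (F1) and (F2) follow by factoring polynomials into linear factors and factors $(z-c)^2+d^2$. In (F3), every nonzero polynomial in the $x_i$ has a single dominant term, which determines its sign. The statements about orders of magnitude pass to real closures, because a polynomial equation must have two terms of the same order.

\begin{lemma}\label{extension}
Let $L$ be a real closed field with $\R\subset L\subset M$, closed under $\exp$ and $\log$, and saturated as an ordered set. The choice $L=M$ is allowed. If $\Phi:K\to L$ is admissible and $z\in M$, then $\Phi$ has an admissible extension with values in $L$ whose domain contains $z$.
\end{lemma}
\begin{proof}
The construction follows the pattern of \cite{DMM94}.

\smallskip\noindent\emph{Step 1: adding exponentials.} Suppose that $b\in K$ is not infinitely close to $\log a$ for any positive $a\in K$. Then $x=\exp b$ is new. Put $\bar x=\exp\Phi(b)\in L$. Given $0<a\in K$, choose $d\in K$ with $d\approx\log a$. For rational $q$,
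\[
\log(ax^q)\approx d+qb,\qquad\log(\Phi(a)\bar x^q)\approx\Phi(d+qb).
\]
If $q\neq0$, both quantities are unlimited and have the same sign. By (F3), $\Phi$ extends to $K\langle x\rangle$. The displayed relations show that the extension is admissible.

Apply this step transfinitely to all $b\in K$, and repeat the process countably many times, taking unions. The cardinality remains that of the continuum. We may therefore assume that
\begin{align}\label{expclosed}
\text{every $c\in K$ satisfies $c\approx\log a$ for some positive $a\in K$.}
\end{align}

\smallskip\noindent\emph{Step 2: successive logarithms.} Assume that $z\notin K$. By saturation, some $\bar z\in L$ matches $z$. Put $z_0=z$ and $\bar z_0=\bar z$. If no difference $z_n-c$ with $c\in K$ is new, stop. Otherwise choose $c_n\in K$ with $z_n-c_n$ new, and define
\[
x_n=|z_n-c_n|,\qquad z_{n+1}=\log x_n,\qquad\bar x_n=|\bar z_n-\Phi(c_n)|,\qquad\bar z_{n+1}=\log\bar x_n.
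\]
Suppose that $\bar z_n$ matches $z_n$. Then $\bar x_n$ matches $x_n$. For $c\in K$ and $a$ as in \eqref{expclosed},
\[
z_{n+1}-c\approx\log(x_n/a),\qquad\bar z_{n+1}-\Phi(c)\approx\log(\bar x_n/\Phi(a)).
\]
Both quantities are unlimited and have the same sign. By induction, $\bar z_n$ matches $z_n$ at every stage, and $z_n-c$ is unlimited for all $n\geqslant1$ and $c\in K$.

Let $n\geqslant1$ be such that $x_n$ is defined. Since $x_n$ is unlimited, $z_{n+1}=o(x_n)$. Since $x_n$ is new, $|z_n-c|\geqslant x_n/2$ for all $c\in K$. Hence $z_{n+1}=o(z_n-c)$. Iterating with $c=0$ at the later stages, we obtain
\begin{align}\label{dominance}
z_i=o(z_n-c),\qquad i>n\geqslant1,\quad c\in K.
\end{align}
The same holds for the barred sequence over $\Phi(K)$.

\smallskip\noindent\emph{Step 3: the extension.} For $0<a\in K$ and $d\in K$ with $d\approx\log a$,
\begin{align}\label{logmon}
\log\Big(a\prod_nx_n^{q_n}\Big)\approx d+\sum_nq_nz_{n+1},\qquad
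\log\Big(\Phi(a)\prod_n\bar x_n^{q_n}\Big)\approx\Phi(d)+\sum_nq_n\bar z_{n+1}.
\end{align}
Suppose that $j$ is the first index with $q_j\neq0$. By \eqref{dominance}, the two right-hand sides are $\sim$ to $q_j(z_{j+1}+d/q_j)$ and $q_j(\bar z_{j+1}+\Phi(d)/q_j)$, respectively. They are thus unlimited and of the same sign, which is the hypothesis of (F3).

If the construction never stops, put $K_0=K$. If it stops at $z_N$, put $K_0=K\langle z_N\rangle$ and use (F1) to extend $\Phi$ by $z_N\mapsto\bar z_N$. By (F2), every nonzero element of $K_0$ is $\sim$ to an element of $K$. So the hypothesis of (F3) also holds over $K_0$.

We obtain an embedding of $K_1=K_0\langle x_0,x_1,\ldots\rangle$ into $L$. The field $K_1$ has cardinality continuum and contains every $z_n$, and the embedding sends $z_n$ to $\bar z_n$. Every positive element of $K_1$ is $\sim$ to a monomial with coefficient in $K$. Hence \eqref{logmon} proves \eqref{admissible} on $K_1$, and the proof is complete.
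\end{proof}

\end{document}
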